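\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\1}{\mathbf 1}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\GFT}{\operatorname{GFT}}
\newcommand{\dd}{\,\mathrm d}

\title{Limit Order Books with Patient and Impatient Traders\\ Approximate First-Best Gains from Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove worst-case guarantees on gains from trade (GFT) for the limit order book, the trading rule of most financial exchanges.
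Any number of single-unit buyers and sellers of one good have independent private values and costs, and they arrive in uniformly random order.
Each trader is independently impatient with probability $\lambda$, in which case she can trade only on arrival.
We assume that nobody submits a loss-making order and that impatient traders accept strictly profitable quotes.

If orders cannot be repriced, every Nash equilibrium obtains at least a $\lambda(1-\lambda)/(e+7)$ fraction of first-best GFT, whatever the traders know about one another's types.
No guarantee above $\lambda(1-\lambda)/e$ is possible.
If orders can be repriced freely, there is a threshold at $\lambda=1/2$.
Above it, a $(\lambda-\frac12)(1-\lambda)/(e+7)$ fraction is guaranteed, even under collusion and repeated play.
Below it, some Nash equilibria obtain a vanishing fraction.
An exchange that lets everyone quote at the open, and gives a random side a last chance to accept quotes at the close, guarantees $1/(e+7)$ with no impatient traders.

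All three guarantees come from one inequality.
First-best GFT is at most $(e+7)/2$ times the total profit that traders obtain from single limit orders when every rival who can afford to undercut them does so.
\end{abstract}

\section{Introduction}

Most organized two-sided markets use the same rule.
A trader names a price.
If that price meets the best standing order on the other side, she trades at once; otherwise her order waits for someone to accept it.
This is the \emph{limit order book}, or continuous double auction.
Its economic purpose is to generate \emph{gains from trade} (GFT), the total value of the buyers who trade minus the total cost of the sellers who trade.
The natural yardstick is the \emph{first best}, the expected GFT of a planner who knows all values and costs.

Myerson and Satterthwaite~\cite{MS83} showed that private information generally puts the first best out of reach of any voluntary, unsubsidized institution.
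A constant fraction is attainable.
Deng et al.~\cite{DMSW22} proved this for one buyer and one seller by letting a random one of them make a take-it-or-leave-it offer.
Babaioff et al.~\cite{BRTW26} proved it in matching markets for the Generalized Random-Offerer (GRO) mechanism of Br\"ustle et al.~\cite{BCWZ17}.
Bei, Wu, and Zhou~\cite{BWZ26} then showed that the exact guarantee of GRO is $1/e$.

With many traders, these results describe what a well-informed designer can achieve.
GRO computes virtual values from the type distributions, runs one side of the market as a single profit maximizer, and balances its budget only in expectation.
Some dependence on the distributions is unavoidable for truthful mechanisms~\cite[Section~6]{Har26}.
An order book uses no distributions and passes every payment directly from a buyer to a seller.
It performs well in experiments~\cite{Smi62}, in simulations~\cite{GS93}, and in market data~\cite{HMSS06}.
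To our knowledge, however, no worst-case guarantee has been proved for its equilibria in finite markets with arbitrary distributions.

The obstacle is that orders are visible.
In a sealed-bid auction, one evaluates a deviation while holding the other bids fixed.
In an order book, rivals can see a new order and undercut it, and this threat can keep the order from being placed.
Traders may also know a great deal about each other, and they may collude~\cite{CS94}.

We show that the order book nevertheless approximates the first best.
The profit that a limit order earns \emph{after} the worst affordable response of its rivals, summed over traders, is already a constant fraction of first-best GFT.

\subsection{Our Results}

There is one good, every trader buys or sells at most one unit, and types are independent with finite means.
Traders arrive in uniformly random order.
Each is independently \emph{impatient} with probability $\lambda\in(0,1)$, and only patient traders can leave orders in the book.
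We restrict attention to \emph{admissible} strategies, in which nobody submits a loss-making order and an impatient trader accepts the best quote when it is strictly profitable.

\begin{theorem}[Main theorem, informal]
Suppose that orders can be cancelled but not repriced.
Every Nash equilibrium in admissible strategies obtains at least a $\lambda(1-\lambda)/(e+7)$ fraction of first-best GFT, under any information that traders have about types and past play.
No guarantee larger than $\lambda(1-\lambda)/e$ holds in this generality.
\end{theorem}

The bound does not depend on the number of traders, and it requires neither symmetric nor regular distributions.
The formal statements are Theorems~\ref{thm:main} and~\ref{thm:upper}.

Electronic markets also let a waiting trader change her price before the next arrival.
This makes threats stronger, and it changes the answer.

\begin{theorem}[Repricing, informal]
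Suppose that patient traders can reprice freely.
If $\lambda>1/2$, the utilities that traders can individually secure against all admissible behavior sum to at least a $(\lambda-\frac12)(1-\lambda)/(e+7)$ fraction of first-best GFT.
If $\lambda<1/2$, there is a market with $n$ traders per side in which a Nash equilibrium in admissible strategies obtains only an $O_\lambda((\log n)/n)$ fraction.
\end{theorem}

These are Theorems~\ref{thm:reprice} and~\ref{thm:threshold}.
The positive part makes no equilibrium assumption.
As long as play is admissible, it covers cartels that traders are free to leave and all equilibria of the repeated market.
An exchange can obtain a guarantee of the same kind through its own rules.

\begin{theorem}[Last call, informal]
Consider any trading day in which everyone can quote before the first trade and better prices have priority.
Suppose that at the close a fair coin gives one side a last chance to accept the other side's quotes.
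If nobody trades at a loss and strictly profitable last chances are taken, the traders can secure utilities that sum to at least a $1/(e+7)>1/10$ fraction of first-best GFT.
\end{theorem}

This is Theorem~\ref{thm:lastcall}.
Our constants are smaller than those of mechanisms designed with knowledge of the distributions, and we do not claim that they are tight.
The equilibria in our upper bounds use threats that need not be sequentially rational.

\subsection{Technical overview}

Suppose that a seller asks $p$, and that every rival whose cost is at most $p$ undercuts her.
Her order is still reached if the buyers with values above $p$ outnumber those rivals.
Let her choose $p$, knowing only her own cost, to maximize her expected profit in this event.
Do the same for each buyer, and let $L$ be the sum of all these expected profits.
We prove
\begin{equation}\label{eq:intro}
  \FB\le\frac{e+7}{2}\,L.
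\end{equation}
With one buyer and one seller there are no rivals, and the inequality of~\cite{BWZ26} gives $\FB\le\frac e2L$.
Its extension to larger markets in~\cite{BWZ26} uses coordinated prices that depend on the other traders' types.
In \eqref{eq:intro} each price is chosen without that information, against hostile rivals.

\paragraph{One price at a time.}
First-best GFT is the integral over prices of the expected minimum of demand and supply.
At a fixed price, demand and supply are sums of independent Bernoulli variables.
We bound their expected minimum by two terms.
The first charges each trader an amount that is at most quadratic in her execution probability, which is small enough to be covered by a single order across all prices.
The second is the probability of excess demand times the probability of excess supply.
The main step bounds the volume traded when demand equals supply, using Bessel's inequality.

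\paragraph{An auxiliary bilateral trade.}
The two probabilities in the second term are monotone in the price.
They therefore define a value distribution and a cost distribution, and their product integrates to the first best of a bilateral instance.
The profits from offers in that instance are at most $L$, so the bilateral inequality of~\cite{BWZ26} completes the proof of \eqref{eq:intro}.

\paragraph{From profits to equilibria.}
A deviating seller places her order just ahead of the current best ask.
Without repricing, only later arrivals can undercut her, and the random order limits how often they get there first.
If the current best ask is too low for this to be worthwhile, it gives a large utility to impatient buyers in the equilibrium itself.
We thus charge past competition to equilibrium utility and treat only future competition as adversarial.

\paragraph{Upper bounds.}
The bound $\lambda(1-\lambda)/e$ combines the tight bilateral instance of~\cite{BWZ26} with signals that remove the accepting trader's surplus.
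With repricing and $\lambda<1/2$, waiting sellers accumulate faster than impatient buyers arrive.
They can then deter quoting almost entirely by threatening to undercut.

\subsection{Other related work}

The bilateral random-offerer guarantee was improved in~\cite{Fei22,Jo26,BWZ26}, and it is below $0.437$~\cite{SC26}.
Optimal distribution-dependent mechanisms obtain half of the first best in bilateral trade~\cite{LQRW26}, in matching markets~\cite{BLWZ26,LQW26}, and with additive multi-dimensional types~\cite{BCWWX26}.
Fixed prices chosen by a designer are studied in~\cite{McA08,CGKLT17}.

\paragraph{Double auctions and order books.}
Under distributional conditions, sealed-bid double auctions have equilibria with trade~\cite{JS05}, and such equilibria become efficient as the market grows~\cite{RSW94,CS06}.
Friedman~\cite{Fri84} and Wilson~\cite{Wil87} gave early strategic analyses of continuous trading.
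Our basic model follows the literature in which traders arrive in sequence and choose between taking a quote and posting one~\cite{Par98,GPR05}.
Patient and impatient traders appear in~\cite{FKK05,Ros09}, where they differ in their waiting costs.
We use the extreme case in which waiting is either free or impossible.
Those papers characterize or compute equilibria of particular models, whereas we bound all equilibria without describing them.
Our no-loss condition is the budget constraint of Gode and Sunder~\cite{GS93}.

\paragraph{Technical connections.}
The bilateral inequality of Bei, Wu, and Zhou~\cite{BWZ26} is an essential input.
Comparing a deviator's utility with the price she must beat is the standard method for bounding the price of anarchy of auctions~\cite{ST13,HHT14}, and Lemmas~\ref{lem:charge} and~\ref{lem:targets} are in that spirit.
Individual payoff guarantees have been used to obtain robustness to collusion in mechanisms whose transfers are computed from the prior~\cite{CLRT}.
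The last call plays a role similar to Friedman's no-congestion assumption~\cite{Fri84}.
The signals in our first upper bound come from Bergemann, Brooks, and Morris~\cite{BBM15}.
That quick responses can sustain collusion is well known in oligopoly theory~\cite{Bha89}.

\section{Preliminaries}

We write $z_+=\max\{z,0\}$.
The letters $i$, $j$, and $a$ denote a buyer, a seller, and an arbitrary trader.

\subsection{Model and notation}\label{subsec:model}

A \emph{market} consists of finite nonempty sets $B$ of buyers and $S$ of sellers, with $m=|B|+|S|$.
Buyer $i$ wants one unit and has value $v_i\ge0$.
Seller $j$ has one unit and cost $c_j\ge0$.
These types are mutually independent and have finite means.
A trade at price $p$ gives utilities $v_i-p$ and $p-c_j$, and both traders then leave.
A trader who does not trade has utility zero.
Realized GFT is therefore the sum of all utilities.

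For $p\ge0$, define demand, supply, and excess demand by
\[
  N_B(p):=\#\{i:v_i>p\},\qquad N_S(p):=\#\{j:c_j\le p\},\qquad X(p):=N_B(p)-N_S(p).
\]
A trader counted in $N_B(p)$ or $N_S(p)$ is \emph{active at $p$}.
Let $v_{(l)}$ be the $l$th highest value and $c_{(l)}$ the $l$th lowest cost.
Since $c_{(l)}\le p<v_{(l)}$ exactly when both counts are at least $l$, first-best GFT is
\begin{equation}\label{eq:fb}
  \FB:=\E\sum_{l\le\min\{|B|,|S|\}}(v_{(l)}-c_{(l)})_+=\int_0^\infty\E\min\{N_B(p),N_S(p)\}\dd p.
\end{equation}

\paragraph{The basic order book.}
Traders arrive one at a time in uniformly random order.
Each is impatient with probability $\lambda\in(0,1)$ and patient otherwise.
On arrival, a buyer may submit one bid and a seller may submit one ask.
A bid that is at least the lowest resting ask trades at that ask.
An ask that is at most the highest resting bid trades at that bid.
Ties between equal resting orders are broken by any rule.
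An order that does not trade immediately rests in the book if its owner is patient, and is discarded otherwise.
Resting orders may be cancelled between arrivals, but they cannot be replaced.

\paragraph{Information.}
Nature draws a state $\omega$ that contains the types together with any signals and randomization devices.
The signals may depend on the types in any way.
The state, the arrival order, and the $m$ patience indicators are mutually independent.
A trader who moves knows her type, her patience, and the best bid and ask.
An \emph{information structure} specifies what else she observes about $\omega$ and about past events.
Nobody observes the order of future arrivals or their patience.

\paragraph{Strategies.}
A strategy is \emph{admissible} if the following hold at every history.
\begin{enumerate}[label=(A\arabic*)]
  \item A buyer never bids above her value, and a seller never asks below her cost.
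  \item An impatient trader trades at the best opposite quote whenever this gives her strictly positive utility.
\end{enumerate}
Condition (A1) is the usual no-overbidding assumption.
Condition (A2) is optimal for a trader who is about to leave.
An \emph{$\varepsilon$-equilibrium} is a profile of admissible strategies in which no trader can increase her ex-ante expected utility by more than $\varepsilon$ with another admissible strategy.
An \emph{equilibrium} is a $0$-equilibrium.

\subsection{Limit-order benchmarks}

Define the \emph{execution probabilities}
\begin{align*}
  x_j(p)&:=\Prb\bigl[\#\{i:v_i>p\}>\#\{j'\ne j:c_{j'}\le p\}\bigr],\\
  x_i(p)&:=\Prb\bigl[\#\{j:c_j<p\}>\#\{i'\ne i:v_{i'}\ge p\}\bigr].
\end{align*}
All ties are resolved against the trader in question.
The best profits at these probabilities are
\[
  \pi_j(c):=\sup_{p\ge c}(p-c)x_j(p),\qquad \pi_i(v):=\sup_{0\le p\le v}(v-p)x_i(p).
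\]
The \emph{limit-order benchmarks} are
\[
  L_j:=\E[\pi_j(c_j)],\qquad L_i:=\E[\pi_i(v_i)],\qquad L:=\sum_{a\in B\cup S}L_a.
\]
Each $L_a$ is at most $\E\max_i v_i<\infty$.
For every $\eta>0$ there is a measurable \emph{$\eta$-optimal quote} $p_j=p_j(c_j)\ge c_j$ that attains $\pi_j(c_j)$ up to $\eta$, and likewise for buyers; see Appendix~\ref{app}.

We use the following result of Bei, Wu, and Zhou.
Appendix~\ref{app} translates their quantile formulation into this form.

\begin{proposition}[Bilateral inequality {\cite[Theorem~3.5 and Section~4.1]{BWZ26}}]\label{prop:bilateral}
Let $V$ and $C$ be independent, bounded, nonnegative random variables, and put
\[
  r_S(c):=\sup_{p\ge c}(p-c)\Prb[V>p],\qquad r_B(v):=\sup_{0\le p\le v}(v-p)\Prb[C<p].
\]
Then
\[
  \E(V-C)_+\le\frac e2\bigl(\E[r_S(C)]+\E[r_B(V)]\bigr).
\]
The coefficient $e/2$ cannot be lowered.
\end{proposition}

\section{An Equilibrium Guarantee for the Order Book}\label{sec:main}

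\begin{theorem}[Main theorem]\label{thm:main}
For every market, every $\lambda\in(0,1)$, and every information structure as in Section~\ref{subsec:model}, every $\varepsilon$-equilibrium of the basic order book satisfies
\[
  \E[\GFT]\ge\frac{\lambda(1-\lambda)}{e+7}\,\FB-m\varepsilon.
\]
\end{theorem}

Section~\ref{subsec:bound} states the comparison between $\FB$ and $L$.
Section~\ref{subsec:eq} derives the theorem from it, and Section~\ref{subsec:proof} proves it.

\subsection{A bound on GFT by limit-order profits}\label{subsec:bound}

For later use, we allow a seller to have cost $+\infty$ in the next theorem, with $\pi_j(+\infty)=0$.
Such a seller is never active.

\begin{theorem}[Limit-order inequality]\label{thm:key}
Let the values $v_i\in[0,\infty)$ and costs $c_j\in[0,\infty]$ be mutually independent, with $\E[v_i]<\infty$ for every $i$.
Then
\[
  \FB\le\frac{e+7}{2}\,L.
\]
\end{theorem}

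For example, suppose that $n$ buyers have value $1$ and $n$ sellers have cost $0$.
Every execution probability is $1$ on $(0,1)$, so $L=2n$ while $\FB=n$.
A few additional traders can reduce $L$ to about $n/2$ by making the clearing price uncertain (Proposition~\ref{prop:half}).

\subsection{From limit-order profits to the equilibrium guarantee}\label{subsec:eq}

Fix the types and a set $R$ of traders.
Let $d_R(p)$ and $s_R(p)$ be the numbers of buyers and sellers in $R$ who are active at $p$.
Set
\[
  w_R(p):=\frac{d_R(p)}{d_R(p)+s_R(p)-1}
\]
when both numbers are positive, and $w_R(p):=0$ otherwise.
Suppose that an active seller arrives first among $R$ and the others follow in random order.
Then $w_R(p)$ is the probability that a next active trader exists and is a buyer.
The function $w_R$ is nonincreasing on the prices where $s_R\ge1$.

The next lemma bounds what sellers lose by having to beat a resting ask.

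\begin{lemma}[Charging a resting ask]\label{lem:charge}
For every $A\in[0,\infty]$ and all prices $p_j\ge c_j$,
\[
  \sum_{j\in R\cap S}w_R(p_j)(p_j-c_j)
  \le\sum_{j\in R\cap S}w_R(p_j)\bigl(\min\{p_j,A\}-c_j\bigr)_+
    +\sum_{i\in R\cap B}(v_i-A)_+.
\]
\end{lemma}

\begin{proof}
The difference between the two sums over sellers is
\[
  \int_A^\infty\sum_{j\in R\cap S}\1\{c_j\le p<p_j\}\,w_R(p_j)\dd p.
\]
By monotonicity, the integrand is at most $s_R(p)w_R(p)$.
This is at most $d_R(p)$, because $s\le d+s-1$ when $d\ge1$.
Finally, $\int_A^\infty d_R(p)\dd p=\sum_{i\in R\cap B}(v_i-A)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an $\varepsilon$-equilibrium, a number $\eta>0$, and $\eta$-optimal quotes $p_j=p_j(c_j)$.
Consider equilibrium play just before the $t$th arrival.
Let $R_t$ be the set of traders who have not yet arrived, and let $A_t$ be the lowest resting ask, with $A_t=\infty$ if there is none.
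Let $\mathcal H_t$ consist of $\omega$ and all events so far.
Conditional on $\mathcal H_t$, the order of $R_t$ is uniform and the patience indicators in $R_t$ retain their original joint law.

By (A1) and (A2), the expected total utility of impatient buyers is
\begin{equation}\label{eq:imp}
  U_B^{\mathrm{imp}}=\lambda\sum_{t=1}^m\E\Bigl[\frac1{|R_t|}\sum_{i\in R_t\cap B}(v_i-A_t)_+\Bigr].
\end{equation}

Consider the following admissible deviation of seller $j$.
If she is impatient, she plays as before.
If she is patient and arrives $t$th, she asks
\[
  p':=\min\{p_j,A_t\}-\eta
\]
and never cancels, unless $p'<c_j$, in which case she submits nothing.
She does not move before she arrives, so the deviation does not change $A_t$.

Suppose that she submits $p'$ and does not trade immediately.
Her order is then the unique lowest ask.
By (A1) and the absence of repricing, it remains so until it is filled or another seller active at $p'$ arrives.
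If the next arrival active at $p'$ is an impatient buyer, (A2) therefore ensures that the order is filled.
This holds however the other traders react to the deviation.

Condition on $\mathcal H_t$ and on $j$ being a patient $t$th arrival.
The event just described has probability $\lambda w_{R_t}(p')\ge\lambda w_{R_t}(p_j)$.
Any trade pays her at least $p'$, so her conditional expected utility is at least
\[
  \lambda w_{R_t}(p_j)\bigl(\min\{p_j,A_t\}-c_j\bigr)_+-\eta.
\]
This bound also holds when she submits nothing, since it is then nonpositive.
Summing the equilibrium conditions shows that the expected total utility of patient sellers satisfies
\begin{equation}\label{eq:pat}
  U_S^{\mathrm{pat}}\ge\lambda(1-\lambda)\sum_{t=1}^m
  \E\Bigl[\frac1{|R_t|}\sum_{j\in R_t\cap S}w_{R_t}(p_j)\bigl(\min\{p_j,A_t\}-c_j\bigr)_+\Bigr]-|S|(\varepsilon+\eta).
\end{equation}
Add \eqref{eq:imp} and \eqref{eq:pat}, use $\lambda\ge\lambda(1-\lambda)$, and apply Lemma~\ref{lem:charge}.
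This gives
\begin{equation}\label{eq:sum}
  U_S^{\mathrm{pat}}+U_B^{\mathrm{imp}}\ge\lambda(1-\lambda)\sum_{j\in S}
  \E\Bigl[(p_j-c_j)\sum_{t=1}^m\frac{\1\{j\in R_t\}}{|R_t|}\,w_{R_t}(p_j)\Bigr]-|S|(\varepsilon+\eta).
\end{equation}

The right side no longer depends on the strategies.
Given the types, the expectation of the sum over $t$ is the probability that $j$ is immediately followed by a buyer among the traders active at $p_j$.
In a random ordering of $k$ objects, one specified object immediately follows another with probability $1/k$.
The probability in question is thus
\[
  \frac{N_B(p_j)}{N_B(p_j)+N_S(p_j)}\ge\frac12\,\1\{N_B(p_j)\ge N_S(p_j)\}.
\]
Seller $j$ is active at $p_j$ and the types are independent.
Conditional on $c_j$, the last event therefore has probability $x_j(p_j)$.
Substituting in \eqref{eq:sum} and letting $\eta\to0$, we obtain
\[
  U_S^{\mathrm{pat}}+U_B^{\mathrm{imp}}\ge\frac{\lambda(1-\lambda)}2\sum_{j\in S}L_j-|S|\varepsilon.
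\]

The mirror-image argument counts sellers with $c_j<p$ and buyers with $v_i\ge p$.
It gives the same bound for patient buyers and impatient sellers, with $B$ in place of $S$.
The four groups partition the traders, so
\[
  \E[\GFT]\ge\frac{\lambda(1-\lambda)}2L-m\varepsilon.
\]
Theorem~\ref{thm:key} completes the proof.
\end{proof}

\begin{remark}[Ticks and existence]
The deviating seller could use any price in $[\min\{p_j,A_t\}-\eta,\min\{p_j,A_t\})$.
If prices must be multiples of a tick $\eta$, the same proof loses at most an additional $m\eta$.
With finitely many states and prices, the game in admissible strategies is finite and has a mixed equilibrium.
We make no existence claim for exact equilibria with a continuum of prices.
\end{remark}

\subsection{Proof of the limit-order inequality}\label{subsec:proof}

Let $q_a(p)$ be the probability that trader $a$ is active at $p$, and put
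\[
  \alpha(p):=\Prb[X(p)\ge1],\qquad\beta(p):=\Prb[X(p)\le-1].
\]
Define $\psi:[0,1]\to[0,1]$ by
\[
  \psi(x):=\begin{cases}4x^2(1-x),&x<1/2,\\ 1,&x\ge1/2.\end{cases}
\]
We first bound the integrand of \eqref{eq:fb}.

\begin{lemma}[Volume at one price]\label{lem:volume}
If $p\ge0$ is not an atom of any type distribution, then
\[
  \E\min\{N_B(p),N_S(p)\}\le\alpha(p)\beta(p)+\sum_{a\in B\cup S}q_a(p)\,\psi(x_a(p)).
\]
\end{lemma}

\begin{proof}
We suppress $p$.
Let $I_a$ indicate that $a$ is active; these indicators are independent.
Define $X_j:=X+I_j$ for a seller and $X_i:=-X+I_i$ for a buyer.
Thus $X_a$ is the imbalance in $a$'s favor among the other traders, and it is independent of $I_a$.
Since no type equals $p$ almost surely, $x_a=\Prb[X_a\ge1]$.
In particular, $x_j\ge\alpha$ and $x_i\ge\beta$.

If $\alpha\ge1/2$, then $\psi(x_j)=1$ for every seller, so the right side of the lemma is at least $\E[N_S]$.
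The case $\beta\ge1/2$ is symmetric.
Assume from now on that $\alpha,\beta<1/2$.

Put $y_a:=\Prb[X_a=1]$ and $K:=\E[N_S\1\{X=0\}]$.
On the event $X=0$ we can count either the active sellers or the active buyers, so
\begin{equation}\label{eq:K}
  K=\sum_{j\in S}q_jy_j=\sum_{i\in B}q_iy_i.
\end{equation}
Similarly, $\E[N_S\1\{X\ge1\}]=\sum_jq_j\Prb[X_j\ge2]=\sum_jq_j(x_j-y_j)$, and the same formula holds for buyers on the event $X\le-1$.
Hence
\begin{equation}\label{eq:split}
  \E\min\{N_B,N_S\}=K+\sum_aq_a(x_a-y_a).
\end{equation}

We next bound $K$.
Let $F:=\1\{X\le-1\}$ and $z_j:=\Prb[X_j=0]$.
Changing $I_j$ from $0$ to $1$ raises $F$ exactly when $X_j=0$, and otherwise leaves it unchanged.
Thus $\operatorname{Cov}(F,I_j)=q_j(1-q_j)z_j$.
The variables $(I_j-q_j)/\sqrt{q_j(1-q_j)}$ with $0<q_j<1$ are orthonormal, so Bessel's inequality gives
\[
  \sum_{j\in S}q_j(1-q_j)z_j^2\le\operatorname{Var}(F)\le\beta.
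\]
We also have $(1-q_j)y_j=\Prb[I_j=0,\ X=1]\le\alpha$.
Together these give
\begin{equation}\label{eq:bessel}
  \sum_{j\in S}q_jy_j\bigl((1-q_j)z_j\bigr)^2\le\alpha\beta.
\end{equation}
The events $\{X\le-1\}$, $\{X=0,\ I_j=0\}$, and $\{X_j\ge1\}$ partition the probability space.
Therefore $(1-q_j)z_j=1-\beta-x_j$, and
\[
  1-\bigl((1-q_j)z_j\bigr)^2\le\min\{1,2\beta+2x_j\}\le2\beta+\min\{1,2x_j\}.
\]
Multiply this by $q_jy_j$, sum over $j$, and add \eqref{eq:bessel}.
We get
\[
  K\le\alpha\beta+2\beta K+\sum_{j\in S}q_jy_j\min\{1,2x_j\}
   \le\alpha\beta+\sum_aq_ay_a\min\{1,2x_a\}.
\]
The second step uses the buyer expression for $K$ in \eqref{eq:K} and the bound $2\beta\le\min\{1,2x_i\}$.
Substituting in \eqref{eq:split} yields
\[
  \E\min\{N_B,N_S\}\le\alpha\beta+\sum_aq_a\bigl(x_a-y_a(1-2x_a)_+\bigr).
\]

It remains to show that $x_a-y_a(1-2x_a)_+\le\psi(x_a)$.
This is immediate when $x_a\ge1/2$, so suppose that $x_a<1/2$.
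Up to an integer shift, $X_a$ is a sum of independent Bernoulli variables.
Its tail is therefore log-concave (Appendix~\ref{app}):
\begin{equation}\label{eq:logconcave}
  \Prb[X_a\ge2]\,\Prb[X_a\ge0]\le\Prb[X_a\ge1]^2.
\end{equation}
Moreover, $\Prb[X_a\ge0]\ge1-\max\{\alpha,\beta\}>1/2$.
It follows that $x_a-y_a\le2x_a^2$, that is, $y_a\ge x_a(1-2x_a)$.
Consequently,
\[
  x_a-y_a(1-2x_a)\le x_a-x_a(1-2x_a)^2=4x_a^2(1-x_a).\qedhere
\]
\end{proof}

The next two lemmas integrate the two terms of this bound.

\begin{lemma}[Individual terms]\label{lem:targets}
For every trader $a$,
\[
  \int_0^\infty q_a(p)\,\psi(x_a(p))\dd p\le\frac72L_a.
\]
\end{lemma}

\begin{proof}
Fix a seller $j$ with finite cost $c$, and let $z\in(0,1]$.
Every $p\ge c$ with $x_j(p)\ge z$ satisfies $(p-c)z\le\pi_j(c)$.
The set of such prices thus has length at most $\pi_j(c)/z$.
Now
\[
  \psi(x)=\int_0^{1/2}(8z-12z^2)\,\1\{x\ge z\}\dd z+\frac12\,\1\{x\ge1/2\},
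\]
and all the weights are nonnegative.
Hence
\[
  \int_c^\infty\psi(x_j(p))\dd p\le\pi_j(c)\left(\int_0^{1/2}(8-12z)\dd z+1\right)=\frac72\pi_j(c).
\]
Take the expectation over $c=c_j$.
For a buyer with value $v$, use the same argument on $[0,v]$.
\end{proof}

\begin{lemma}[Product term]\label{lem:product}
We have $\int_0^\infty\alpha(p)\beta(p)\dd p\le\frac e2L$.
\end{lemma}

\begin{proof}
The function $\alpha$ is nonincreasing, $\beta$ is nondecreasing, and both are right-continuous.
Fix $T>0$.
There are independent random variables $V,C\in[0,T]$ with
\[
  \Prb[V>p]=\alpha(p),\qquad\Prb[C\le p]=\beta(p)\qquad(0\le p<T).
\]
They satisfy $\E(V-C)_+=\int_0^T\alpha(p)\beta(p)\dd p$.
Let $r_S$ and $r_B$ be as in Proposition~\ref{prop:bilateral}, with $r_S(\infty)=0$.

Since $\Prb[V>p]\le\alpha(p)\le x_j(p)$, we have $r_S\le\pi_j$ for every seller $j$.
The function $r_S$ is nonincreasing and vanishes on $[T,\infty]$.
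Excess supply requires an active seller, so $\beta(p)\le\Prb[c_{(1)}\le p]$.
Thus $C$ stochastically dominates $\min\{c_{(1)},T\}$, and
\[
  \E[r_S(C)]\le\E[r_S(c_{(1)})]\le\sum_{j\in S}\E[r_S(c_j)]\le\sum_{j\in S}L_j.
\]

For $0<p\le T$, taking left limits gives
\[
  \Prb[C<p]=\Prb\bigl[\#\{j:c_j<p\}>\#\{i':v_{i'}\ge p\}\bigr]\le x_i(p)
\]
for every buyer $i$.
Hence $r_B(\min\{v,T\})\le\pi_i(v)$ for all $v\ge0$.
The function $r_B$ is nondecreasing, and $\min\{v_{(1)},T\}$ stochastically dominates $V$ because excess demand requires an active buyer.
Therefore
\[
  \E[r_B(V)]\le\E[r_B(\min\{v_{(1)},T\})]\le\sum_{i\in B}L_i.
\]
Apply Proposition~\ref{prop:bilateral} and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Lemma~\ref{lem:volume} applies to all but countably many prices.
Integrating it and using \eqref{eq:fb} and Lemmas~\ref{lem:targets} and~\ref{lem:product} gives $\FB\le\frac e2L+\frac72L$.
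\end{proof}

\section{Guarantees under Repricing and Collusion}\label{sec:secure}

The proof of Theorem~\ref{thm:main} used equilibrium play to account for orders already in the book.
We now drop the equilibrium assumption.

Say that trader $a$ \emph{secures} $u_a$ if, for every $\eta>0$, she has an admissible strategy with expected utility at least $u_a-\eta$ against all admissible behavior of the others.
That behavior may be coordinated, and it may depend on all types and on all past and future moves of nature.

\begin{proposition}\label{prop:secure}
Suppose that each trader $a$ secures $u_a$ and that play is restricted to admissible strategies.
Each of the following is at least $\sum_au_a$:
\begin{enumerate}[label=(\roman*)]
  \item expected GFT in any equilibrium, under any information structure;
  \item expected GFT under any agreement on joint play, with side payments summing to zero, such that no trader gains ex ante by opting out and facing the agreed response;
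  \item discounted average expected GFT in any Nash equilibrium of the market repeated with fresh independent draws and a common discount factor below one.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case trader $a$ can switch to her securing strategy, using it in every period in case (iii).
Her expected payoff, or its discounted average, is therefore at least $u_a$.
Payoffs sum to GFT because all payments cancel.
\end{proof}

Admissibility is a real restriction on a cartel.
It excludes punishments that involve trading at a loss or refusing a profitable last opportunity to trade.

\subsection{The order book with repricing}\label{subsec:reprice}

Add a \emph{revision phase} after each arrival in the basic order book.
The phase proceeds in rounds.
In each round, the patient traders who have arrived and not traded move in a fixed order, and each may submit, replace, or cancel her order.
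The phase ends after two consecutive rounds without such an action.
Admissibility now also requires each trader to act only finitely often.

\begin{theorem}[Repricing]\label{thm:reprice}
If $1/2<\lambda<1$, then in every market the traders in the order book with repricing secure utilities $u_a$ with
\[
  \sum_au_a\ge\frac{(\lambda-\frac12)(1-\lambda)}{e+7}\,\FB.
\]
\end{theorem}

\begin{proof}
Form a \emph{half market} by retaining each trader independently with probability $1/2$.
Give every other buyer value $0$ and every other seller cost $+\infty$.
We mark quantities in this market with hats.
Each first-best pair is retained with probability $1/4$, so $\widehat{\FB}\ge\FB/4$.
Theorem~\ref{thm:key} gives
\begin{equation}\label{eq:halfmarket}
  \widehat L\ge\frac{\FB}{2(e+7)}.
\end{equation}
Note that $\widehat L_j=\frac12\E[\widehat\pi_j(c_j)]$, where $c_j$ is the original cost.

When seller $j$ is patient, let her submit on arrival a quote $p=p_j(c_j)$ that is $\eta$-optimal in the half market, and never change it.
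Her utility is always nonnegative.
To evaluate it, generate the arrival order from independent uniform times in $[0,1]$, and put $t_0:=1-1/(2\lambda)$.

Couple the retention decisions for the other traders to the arrival process as follows.
Retain a buyer if she is impatient and arrives after $t_0$.
This has probability $\lambda(1-t_0)=1/2$.
Retain every patient seller, and retain each impatient seller with an independent probability chosen to make the total $1/2$.
This is possible because $1-\lambda<1/2$.
These decisions are mutually independent, and they are independent of the types and of $j$'s arrival time and patience.

Suppose that $j$ is patient, arrives before $t_0$, and never trades.
Every retained buyer with value above $p$ then finds an ask of at most $p$, and trades by (A2).
These buyers trade with distinct patient sellers other than $j$, whose costs are at most $p$ by (A1).
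All those sellers are retained.
So the event defining $\widehat x_j(p)$ does not occur.

Letting $\eta\to0$, we conclude that $j$ secures
\[
  (1-\lambda)t_0\,\E[\widehat\pi_j(c_j)]=2(1-\lambda)t_0\widehat L_j.
\]
Buyers are symmetric.
Sum over traders, and use \eqref{eq:halfmarket} and $t_0=(\lambda-\frac12)/\lambda\ge\lambda-\frac12$.
\end{proof}

\subsection{A trading day with a last call}

Now suppose that all traders are patient and present from the start.
A \emph{trading day with a last call} is any terminating procedure with the following properties.
\begin{enumerate}[label=(R\arabic*)]
  \item Each trader may place an order before the first trade.
  It is filled only at its limit price or better.
  It stays in the book until it is filled, she withdraws it, or (R3) removes it.
  \item No trade occurs at a price above an ask, or below a bid, that remains unfilled in the book.
  \item The day ends with a fair coin that is independent of the types.
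  On heads, all bids are removed and the asks are frozen.
  The buyers who have not traded are then called in any order, and each may accept the lowest remaining ask.
  On tails, the roles of the two sides are exchanged.
\end{enumerate}
The rest of the procedure is unrestricted.
It may include an opening auction, continuous trading, repricing, and negotiation.
Behavior is admissible here if nobody offers or accepts a loss-making trade, and a called trader accepts the best quote whenever it is strictly profitable.

\begin{theorem}[Last call]\label{thm:lastcall}
In every market and every trading day with a last call, each trader $a$ secures $L_a/2$.
These utilities sum to at least $\FB/(e+7)$.
\end{theorem}

\begin{proof}
Let seller $j$ place an $\eta$-optimal quote $p=p_j(c_j)$ at the start, leave it unchanged, and trade in no other way before the last call.
Suppose that the coin shows heads and her order is never filled.
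Every buyer with value above $p$ has then traded, since otherwise that buyer would have accepted an ask at the last call.
By (R2), all trades took place at prices of at most $p$, and hence with sellers other than $j$ whose costs are at most $p$.
So the event defining $x_j(p)$ does not occur.

Conditional on $c_j$, the order is therefore filled with probability at least $x_j(p)/2$.
Her utility is never negative, so she secures $L_j/2$.
Buyers are symmetric, and Theorem~\ref{thm:key} bounds the sum.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

We show that Theorems~\ref{thm:main} and~\ref{thm:key} are tight up to constant factors, and that Theorem~\ref{thm:reprice} does not extend below $\lambda=1/2$.

\subsection{The constants}

\begin{theorem}\label{thm:upper}
For every $\lambda\in(0,1)$ and $\delta>0$, there are a market with one buyer and one seller and $\FB>0$, an information structure, and an equilibrium of the basic order book such that
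\[
  \E[\GFT]\le\lambda(1-\lambda)\Bigl(\frac1e+\delta\Bigr)\FB.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bilateral}, there are bounded $V$ and $C$ with
\[
  \E[r_S(C)]+\E[r_B(V)]<2\Bigl(\frac1e+\delta\Bigr)\E(V-C)_+.
\]
Rounding both variables to a grid of mesh $\eta$ changes each side by $O(\eta)$.
We may thus assume that they have finite support.
Use them as the value and the cost.

We apply the following case of~\cite[Theorem~1]{BBM15}.
Consider a monopolist facing a finitely supported value, where the buyer purchases when indifferent.
There are a signal about the value and a pricing rule, optimal given that signal, under which the buyer's surplus is zero and the expected profit equals the optimal profit without the signal.

For each cost $c$, give the seller such a signal about $V$.
Values of at most $c$ are simply revealed, and she then makes no offer.
Symmetrically, for each value $v$, give the buyer such a signal about $C$.
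Both traders also learn whether they are first.

The first trader, if patient, posts the price prescribed by her signal.
The second trader accepts any quote giving her nonnegative utility if she is impatient, and does nothing if she is patient.
These strategies are admissible.
On the path of play no quote gives the second trader positive utility, so she cannot gain by deviating.
Every quote earns the first trader $\lambda$ times its take-it-or-leave-it profit, so her price is optimal.
All surplus goes to the first trader, and expected GFT is $\frac12\lambda(1-\lambda)(\E[r_S(C)]+\E[r_B(V)])$.
\end{proof}

Competition also rules out the bilateral coefficient $e/2$ in the limit-order inequality.

\begin{proposition}\label{prop:half}
The coefficient $(e+7)/2$ in Theorem~\ref{thm:key} cannot be replaced by any number smaller than $2$.
\end{proposition}

\begin{proof}
Take $n$ buyers with value $1$ and $n$ sellers with cost $0$.
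Add $k$ buyers and $k$ sellers whose types have the continuous distribution function $H$ on $[0,1]$ defined by
\[
  \Prb[\operatorname{Bin}(2k,H(p))\ge k]=p.
\]
For $p\in(0,1)$ we have $X(p)=k-J$, where $J\sim\operatorname{Bin}(2k,H(p))$ counts the added types that are at most $p$.
A buyer with value $1$ has $x_i(p)=\Prb[J\ge k]=p$.
A seller with cost $0$ has $x_j(p)=\Prb[J\le k]\le1-p+\delta_k$, where $\delta_k:=\binom{2k}k4^{-k}$.
Their benchmarks are at most $1/4$ and $1/4+\delta_k$, respectively.
Hence $L\le n(\frac12+\delta_k)+2k$, while $\FB\ge n$.
Take $n=k^2$ and let $k\to\infty$.
\end{proof}

\subsection{A collusive equilibrium with repricing}

\begin{theorem}\label{thm:threshold}
Fix $\lambda\in(0,1/2)$, and consider $n$ buyers with value $1$ and $n$ sellers with cost $0$, so that $\FB=n$.
Suppose that past arrivals, their patience, and all actions are public, and that public lotteries are available.
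The order book with repricing has an equilibrium with $\E[\GFT]=O_\lambda(\log n)$.
\end{theorem}

\begin{proof}
We describe the sellers' plan.
The buyers' plan is its mirror image, with bids at $0$.
Step $t$ consists of the $t$th arrival and the revision phase that follows it.
Let $W_t$ be the number of patient sellers who are waiting after that arrival.
Let $Z_t$ be the number of patient sellers minus the number of impatient buyers among the first $t$ arrivals.
Define
\[
  h_t:=\Prb\bigl[W_t+Z_{t'}-Z_t\le0\text{ for some }t'>t\ \big|\ \text{history through arrival }t\bigr],
\]
so that $h_{2n}=0$.
When $W_t\ge1$, this is the probability that the waiting sellers would run out if every future impatient buyer were served.

Call a step $t<2n$ \emph{open} if $t=2n-1$ or $h_t>\lambda/(2n^2)$, and \emph{closed} otherwise.
In an open step, a fresh public lottery selects one waiting seller uniformly, if there is one.
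She asks $1$ and no other seller has an order.
In all other steps no seller has an order.
The necessary changes are made in the first round of revisions.
Patient traders do nothing else.
Impatient traders always accept the best quote when it gives them nonnegative utility.

Suppose that the first patient trader to depart from the plan is a seller.
All patient buyers then cancel and stay out for the rest of the day.
Once no bid remains, all other patient sellers, including future ones, ask $0$ and leave that order in place.
The rule for ending a revision phase lets them do so before the next arrival.
A buyer's departure is treated symmetrically.
These strategies are admissible.

\emph{Deviations.}
An impatient trader cannot obtain positive utility from an ask of $1$ or a bid of $0$.
Suppose that a patient seller first departs from the plan in step $t$.
She can receive a positive price only from an impatient buyer who finds no ask at $0$.
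There are initially $W_t-1$ such asks, and their number changes with $Z$ until that happens.
Since the price is at most $1$, her conditional expected utility is at most $h_t$.

\emph{Compliance.}
We claim that following the plan gives every waiting seller conditional expected utility at least $h_t$, for every outcome of the lottery in step $t$.
We use backward induction, the case $t=2n$ being trivial.

Suppose that step $t$ is closed.
If no buyer remains to arrive, then $h_t=0$.
Otherwise, the last arrival is an impatient buyer with probability at least $\lambda/(2n)$.
In that event the seller either sells earlier or is selected in step $2n-1$ with probability at least $1/n$.
Her expected utility is therefore at least $\lambda/(2n^2)\ge h_t$.

Suppose that step $t$ is open.
Then $W_{t+1}=W_t+Z_{t+1}-Z_t$, so $h_t$ is the conditional expectation of
\[
  h':=\1\{W_{t+1}=0\}+\1\{W_{t+1}>0\}\,h_{t+1}.
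\]
After the next arrival, the seller has either sold for $1\ge h'$ or is still waiting.
In the latter case $h'=h_{t+1}$, and the induction hypothesis applies.
This proves the claim, so the strategies form an equilibrium.

\emph{Volume.}
On the path of play, patient sellers sell only to impatient buyers, so $W_t\ge Z_t$.
Hence $\E[h_t]\le\sum_{t'>t}\Prb[Z_{t'}\le0]$.
The increments of $Z$ lie in $[-1,1]$ and have mean $\mu:=\frac12-\lambda>0$.
They are independent given the sides of the arriving traders, which are sampled without replacement.
By~\cite[Theorem~4]{Hoe63}, the moment generating function of $Z_t$ is at most the one obtained by sampling the sides with replacement.
Hoeffding's bound then gives $\Prb[Z_t\le0]\le e^{-\mu^2t/2}$.

By Markov's inequality, a step $t<2n-1$ is open with probability at most $(4n^3/\lambda)e^{-\mu^2t/2}$.
Each side therefore has $O_\lambda(\log n)$ open steps in expectation.
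Every trade has GFT $1$ and follows an open step, with at most one trade per step.
\end{proof}

\section{Conclusion}

With independent single-unit traders, random arrivals, and admissible play, an order book without repricing obtains a constant fraction of first-best GFT in every equilibrium, for each fixed share $\lambda\in(0,1)$ of impatient traders.
With free repricing, a constant guarantee holds for $\lambda>1/2$, where it also withstands collusion, and it fails for $\lambda<1/2$.
An opening round of quotes and a random last call restore a constant guarantee with no impatient traders.

We have not determined the optimal constants, or what happens with repricing at exactly $\lambda=1/2$.
We also do not know whether sequential rationality gives the basic order book a guarantee that stays bounded away from zero as $\lambda\to0$.
Finally, our volume inequality uses the fact that every trader contributes one Bernoulli variable to a single excess demand.
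Multi-unit traders and general matching constraints would require a different argument.

\begin{thebibliography}{BCWWX26}
\small

\bibitem[BRTW26]{BRTW26} M.~Babaioff, A.~Rubinstein, X.~Tan, and K.~Wang. Approximating gains-from-trade in matching markets. 2026.

\bibitem[BLWZ26]{BLWZ26} X.~Bei, B.~Li, W.~Wu, and S.~Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.

\bibitem[BWZ26]{BWZ26} X.~Bei, W.~Wu, and S.~Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.

\bibitem[BBM15]{BBM15} D.~Bergemann, B.~Brooks, and S.~Morris. The limits of price discrimination. \emph{American Economic Review}, 105(3), 2015.

\bibitem[BCWWX26]{BCWWX26} D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

\bibitem[Bha89]{Bha89} V.~Bhaskar. Quick responses in duopoly ensure monopoly pricing. \emph{Economics Letters}, 29(2), 1989.

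\bibitem[BCWZ17]{BCWZ17} J.~Br\"ustle, Y.~Cai, F.~Wu, and M.~Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. In \emph{EC}, 2017.

\bibitem[CS94]{CS94} W.~Christie and P.~Schultz. Why do NASDAQ market makers avoid odd-eighth quotes? \emph{Journal of Finance}, 49(5), 1994.

\bibitem[CGKLT17]{CGKLT17} R.~Colini-Baldeschi, P.~Goldberg, B.~de~Keijzer, S.~Leonardi, and S.~Turchetta. Fixed price approximability of the optimal gain from trade. arXiv:1710.08394, 2017.

\bibitem[CS06]{CS06} M.~Cripps and J.~Swinkels. Efficiency of large double auctions. \emph{Econometrica}, 74(1), 2006.

\bibitem[CLRT]{CLRT} E.~Cs\'oka, H.~Liu, A.~Rodivilov, and A.~Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper.

\bibitem[DMSW22]{DMSW22} Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022.

\bibitem[Fei22]{Fei22} Y.~Fei. Improved approximation to first-best gains-from-trade. In \emph{WINE}, 2022.

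\bibitem[FKK05]{FKK05} T.~Foucault, O.~Kadan, and E.~Kandel. Limit order book as a market for liquidity. \emph{Review of Financial Studies}, 18(4), 2005.

\bibitem[Fri84]{Fri84} D.~Friedman. On the efficiency of experimental double auction markets. \emph{American Economic Review}, 74(1), 1984.

\bibitem[GS93]{GS93} D.~Gode and S.~Sunder. Allocative efficiency of markets with zero-intelligence traders. \emph{Journal of Political Economy}, 101(1), 1993.

\bibitem[GPR05]{GPR05} R.~Goettler, C.~Parlour, and U.~Rajan. Equilibrium in a dynamic limit order market. \emph{Journal of Finance}, 60(5), 2005.

\bibitem[Har26]{Har26} J.~Hartline. Robustness in mechanism design. arXiv:2610.01805, 2026.

\bibitem[HHT14]{HHT14} J.~Hartline, D.~Hoy, and S.~Taggart. Price of anarchy for auction revenue. In \emph{EC}, 2014.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

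\bibitem[HMSS06]{HMSS06} B.~Hollifield, R.~Miller, P.~Sand{\aa}s, and J.~Slive. Estimating the gains from trade in limit-order markets. \emph{Journal of Finance}, 61(6), 2006.

\bibitem[JS05]{JS05} M.~Jackson and J.~Swinkels. Existence of equilibrium in single and double private value auctions. \emph{Econometrica}, 73(1), 2005.

\bibitem[Jo26]{Jo26} S.~Jo. Tighter bounds for the random-offerer mechanism in bilateral trade. arXiv:2607.13959, 2026.

\bibitem[KG71]{KG71} J.~Keilson and H.~Gerber. Some results for discrete unimodality. \emph{Journal of the American Statistical Association}, 66(334), 1971.

\bibitem[LQRW26]{LQRW26} Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.

\bibitem[LQW26]{LQW26} Z.~Liu, Y.~Qin, and Z.~Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702, 2026.

\bibitem[McA08]{McA08} R.~P. McAfee. The gains from trade under fixed price mechanisms. \emph{Applied Economics Research Bulletin}, 1, 2008.

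\bibitem[MS83]{MS83} R.~Myerson and M.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2), 1983.

\bibitem[Par98]{Par98} C.~Parlour. Price dynamics in limit order markets. \emph{Review of Financial Studies}, 11(4), 1998.

\bibitem[Ros09]{Ros09} I.~Ro\c{s}u. A dynamic model of the limit order book. \emph{Review of Financial Studies}, 22(11), 2009.

\bibitem[RSW94]{RSW94} A.~Rustichini, M.~Satterthwaite, and S.~Williams. Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica}, 62(5), 1994.

\bibitem[SC26]{SC26} H.~Shang and J.~Chen. An improved upper bound for the random-offerer mechanism in bilateral trade via recursive hard instances. arXiv:2610.06547, 2026.

\bibitem[Smi62]{Smi62} V.~Smith. An experimental study of competitive market behavior. \emph{Journal of Political Economy}, 70(2), 1962.

\bibitem[ST13]{ST13} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

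\bibitem[Wil87]{Wil87} R.~Wilson. On equilibria of bid-ask markets. In \emph{Arrow and the Ascent of Modern Economic Theory}, 1987.

\end{thebibliography}

\appendix

\section{Quotes, atoms, and log-concavity}\label{app}

\paragraph{Measurable quotes.}
The functions $\pi_a$ are monotone and hence measurable.
Since $x_j$ is right-continuous, the supremum defining $\pi_j(c)$ can be taken over rational $p\ge c$.
Fix an enumeration of the rationals, and let $p_j(c)$ be the first such $p$ whose profit is at least $\pi_j(c)-\eta$.
This choice is measurable.
For buyers, use the left-continuity of $x_i$ and the rationals in $[0,v]$.

\paragraph{The form of the bilateral inequality.}
Let $Q_B$ be the upper-quantile function of $V$ and $Q_S$ the lower-quantile function of $C$.
Apply~\cite[Theorem~3.5]{BWZ26} to the down-set $\{(\rho,\sigma):Q_B(\rho)\ge Q_S(\sigma)\}$.
It bounds $\E(V-C)_+$ by $e/2$ times the sum of two benchmarks.
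The seller benchmark averages, over $c=Q_S(\sigma)$, a supremum of zero and terms $x(Q_B(x)-c)$ with $Q_B(x)\ge c$.
Since $x\le\Prb[V\ge Q_B(x)]$, prices approaching $Q_B(x)$ from below show that each term is at most $r_S(c)$.
The buyer benchmark is at most $\E[r_B(V)]$ by symmetry.
The same limiting argument shows that $r_S$ and $r_B$ are unchanged if offers are accepted at indifference.
The capped exponential distributions of~\cite[Section~4.1]{BWZ26} give the sharpness of $e/2$.

\paragraph{Log-concave tails.}
Convolution preserves the class of nonnegative log-concave sequences whose support is an interval~\cite{KG71}.
The mass function of a sum of independent Bernoulli variables belongs to this class.
Its tail sequence is the convolution of that mass function with the indicator of the nonpositive integers, and so it belongs to the class as well.
Writing each term $-I_b$ in $X_a$ as $(1-I_b)-1$ gives \eqref{eq:logconcave}.

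\end{document}
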